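# Learning Time of Online Influence Maximization with Oversized Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser running a repeated campaign in a changing social network must learn from its own results which users to seed. The RSB algorithm of Bao, Wang, Wang, Wu and Lau does this with one Exp3 learner per seed. Its analysis caps the learning rate in terms of the largest possible spread, which the advertiser does not know, and its experiments exceed the cap by a factor of 120. We ask how many time stages the algorithm needs in order to learn, in a network of $N$ users, once the cap is ignored. The answer is not monotone in the learning rate. For one seed and fixed exploration, the prescribed rate needs $O(N\ln N)$ stages. We show that a rate only $3\ln N$ times larger can collect a vanishing fraction of the optimum over $N^{3/2-o(1)}$ stages. Every sufficiently large rate, including the $\varepsilon$-greedy limit, again needs only $N(\ln N)^{O(1)}$ stages, which is optimal up to logarithmic factors. We also prove that RSB with any number of seeds has $O(T^{4/5})$ regret, with polynomial dependence on $N$, uniformly over all oversized rates. All results apply to the original Exp3 algorithm against an oblivious adversary.

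## I. Introduction

Influence maximization asks for $K$ seed users from whom a message will reach as many people as possible [2]. In viral marketing the advertiser rarely knows the social graph, and ties change during the campaign. Bao et al. [1] treat this as a non-stochastic bandit problem. Their algorithm RSB assigns a copy of Exp3 [3] to each position in the seed set and rewards it with the marginal spread of its seed.

RSB has an exploration parameter $\gamma$ and a scale parameter $C$, to which the learning rate is inversely proportional. The analysis in [1] needs every weight update to have exponent at most one. This is guaranteed by $C\ge D$, where $D$ bounds the spread of a seed. Since $D$ is unknown, Bao et al. suggest choosing $C$ empirically and describe the condition as needed only for the analysis. Their experiments use $C=1$ and $D=120$.

Without the condition, one exploratory observation can move almost all the weight to a new user. The algorithm then resembles follow-the-leader, which fails on non-stationary rewards. Estimation noise might protect it. However, the algorithm sets the size of that noise itself, and the noise is smallest for the users competing for the lead.

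This paper studies what violating the condition costs. Fix $\gamma\le 1/4$ and $K=1$. Define the *learning time* as the least $T_0$ such that the regret against the best fixed seed is at most $2\gamma DT$ for every $T\ge T_0$ and every network. Exploration alone can cost about $\gamma DT$. Table I summarizes the results.

**Table I. Learning time with $N$ users**

| Oversize factor $D/C$ | Learning time | Source |
|---|---|---|
| $1$ | $O(N\ln N)$ | [1], [3] |
| from $3\ln N$ to $N^{o(1)}$ | at least $N^{3/2-o(1)}$ | Theorem 5 |
| from $N/\gamma$ to $\infty$ | $N(\ln N)^{O(1)}$ | Theorem 4 |
| any value from $1$ to $\infty$ | $O(N^9)$ | Theorem 3 |

Every algorithm needs $\Omega(N)$ stages, because a single rewarding user placed at random is found within $t$ stages with probability at most $t/N$. The first and third rows are therefore tight up to logarithmic factors, while the second is polynomially worse.

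Sec. II reviews related work, and Sec. III and Sec. IV give the model and the algorithm. Sec. V contains the upper bounds and Sec. VI the lower bound. Sec. VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Influence Maximization with Bandit Optimization

Running one bandit learner per greedy step is due to Radlinski et al. [4] and Streeter and Golovin [5]. Bao et al. [1] obtain $O(KD\sqrt{TN\ln N})$ regret this way, relative to $1-1/e$ times the optimum. We use the same reduction to single positions. Nikolaou and Terzi [6] recently obtained $\sqrt T$ regret efficiently when only the total reward is observed. These guarantees all rely on a small learning rate.

### B. Online Learning with Large Learning Rates

Devroye et al. [7] and van Erven et al. [8] show that follow-the-leader has small regret once random-walk or dropout noise is added. The closest work to ours is by Li and Tewari [9], who prove $O(N^2\sqrt{T\log\log T})$ regret for following the leader on a random subsample of the past. Our reduction to pairs of competing arms follows theirs in spirit.

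These three papers assume full information, with noise drawn independently of the learner's state. In Exp3 the noise is a martingale with state-dependent variance. Such martingales can violate the anti-concentration bounds that hold for independent sums [10]. We instead compare two independent runs, which gives a discrete relative of Krylov's occupation estimate for controlled diffusions [11].

For stationary rewards, Mei et al. [12] prove convergence of gradient bandits at every constant step size. Cesa-Bianchi et al. [13] show that Boltzmann exploration on empirical means can fail at large learning rates. We know of no published near-linear learning time for Exp3 with a constant or infinite learning rate on arbitrary rewards, nor of the non-monotonicity in Table I.

## III. Problem Model

There are $N\ge2$ nodes and $T$ time stages. In stage $t$, a seed set $S$ has random spread $f_t(S)$, with $f_t(\emptyset)=0$. The functions $f_t$ are independent of each other and of the algorithm's coins. Their distributions are arbitrary but fixed in advance. We assume that $\mathbb E f_t$ is submodular and that
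$$r_t(a|S)=f_t(S\cup\{a\})-f_t(S)\in[0,D].$$
The independent cascade and linear threshold models satisfy this in their live-edge form [2].

The agent selects $a_t^1,\dots,a_t^K$ in order and observes each marginal gain. Let $S_t^{(1:k)}$ contain the first $k$ seeds, and put
$$R^k_{\max}=\max_a\sum_t\mathbb E\,r_t(a|S_t^{(1:k-1)}),\qquad R^k_{RSB}=\sum_t\mathbb E\,r_t(a_t^k|S_t^{(1:k-1)}).$$

**Definition 1** ([1]). Let $OPT=\max_{|S|=K}\sum_t\mathbb E f_t(S)$. The *position weak regret* and the *greedy weak regret* are
$$Reg^k(T)=R^k_{\max}-R^k_{RSB},\qquad Reg_G(T)=\Big(1-\frac1e\Big)OPT-\sum_t\mathbb E f_t(S_t^{(1:K)}).$$

For $K=1$ the model includes every oblivious adversarial bandit with rewards in $[0,D]$, and $Reg^1$ is the usual regret.

## IV. RSB with an Arbitrary Learning Rate

**Table II. Notation**

| Symbol | Meaning |
|---|---|
| $\gamma\in(0,1)$ | exploration parameter |
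| $h=N/\gamma$ | upper bound on the importance weights |
| $\eta=D/(Ch)$ | learning rate for rewards scaled to $[0,1]$ |
| $X_t(j)$ | score of node $j$ after stage $t$, at a given position |
| $\Phi(x)=\eta^{-1}\ln\sum_j e^{\eta x(j)}$ | soft maximum of the scores |

**Main Idea.** Each position keeps an unbiased estimate, or score, of every node's cumulative marginal gain. It mixes exponential weights on these scores with uniform exploration. The condition $C\ge D$ reads $\eta\le1/h$.

**Algorithm Steps.** Algorithm 1 restates RSB in terms of scores. The auxiliary weights of [1] are $e^{\eta X}$, which can be computed without knowing $D$.

> **Algorithm 1: RSB.** Each position has its own score vector $X$, initially zero. In stage $t$, for $k=1,\dots,K$:
> 1. Set $p(j)=e^{\eta X(j)}/\sum_i e^{\eta X(i)}$ and $w(j)=(1-\gamma)p(j)+1/h$.
> 2. Let $q$ be $w$ conditioned on the nodes outside $S_t^{(1:k-1)}$.
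> 3. Draw $a=a_t^k$ from $q$ and observe its marginal gain $r$.
> 4. Add $r/(Dq(a))$ to $X(a)$.

We also allow $C=0$, that is, $\eta=\infty$. Then $p$ is uniform on the highest scores, and the learner is $\varepsilon$-greedy on importance-weighted estimates.

For fixed rewards and a fixed sequence of selections, induction on $t$ shows that the scores and probabilities converge to those of this rule exponentially fast as $\eta\to\infty$. Expected rewards therefore converge too, and it suffices to prove our upper bounds for finite $\eta$.

## V. Regret Analysis

### A. Reduction from Position Weak Regret to Overtaking Costs

Fix a position $k$. Condition on all $f_t$ and on the coins of the earlier positions. Position $k$ does not affect those positions, so
$$g_t(j)=r_t(j|S_t^{(1:k-1)})/D\in[0,1]$$
is now a fixed table of *gains*. Unavailable nodes have gain zero. Writing $\mathcal F_t$ for the history of this position, we have
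$$q_t(j)\ge(1-\gamma)p_t(j)+\frac1h\ \text{ if }g_t(j)>0,\qquad \mathbb E[X_t-X_{t-1}\mid\mathcal F_{t-1}]=g_t. \tag{1}$$

**Definition 2.** Let $i\ne j$ and $g_t(j)>0$. Put $q=q_t(j)$ and $y=g_t(j)/q$. Let $P(v)=\nabla\Phi(X_{t-1}+v\mathbf e_j)$ be the exponential weights after the score of $j$ is raised by $v$. The *overtaking cost* is
$$o_t(i,j)=q\int_0^y(y-v)\,\eta P_i(v)P_j(v)\,\mathbf 1\{P_j(v)\ge q\}\,dv.$$
If $g_t(j)=0$, set $o_t(i,j)=0$.

These costs account for the growth of $\Phi$ that the agent does not collect as reward. The proof is in Appendix A.

**Theorem 1.** *In every stage, $\sum_{i\ne j}o_t(i,j)\le N$ and*
$$\mathbb E[\Phi(X_t)-\Phi(X_{t-1})\mid\mathcal F_{t-1}]\le\frac{\langle q_t,g_t\rangle}{1-\gamma}+\sum_{i\ne j}o_t(i,j).$$

Suppose that $j$ is likely to overtake $i$ in a given stage. Two independent runs are then likely to have similar score differences, and the next selection tends to separate them. The discrepancy between the runs is a martingale, which limits how often this can happen. Appendix B turns this into a bound with no dependence on $\eta$.

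**Theorem 2.** *For every $i\ne j$ and every block of $m$ stages,*
$$\mathbb E\Big[\sum_{s=t+1}^{t+m}o_s(i,j)\,\Big|\,\mathcal F_t\Big]\le5h^{1/4}m^{3/4}.$$

### B. Bounding Greedy Weak Regret

The next theorem and its corollary are proved in Appendix C.

**Theorem 3.** *Let $\eta\in(0,\infty]$ and $\Gamma=\eta^{-1}\ln N+5N^2h^{1/4}T^{3/4}$. For every position, $Reg^k(T)\le\gamma R^k_{\max}+D\Gamma$. Consequently,*
$$\sum_t\mathbb E f_t(S_t^{(1:K)})\ge\big(1-e^{-(1-\gamma)}\big)OPT-KD\Gamma.$$

**Corollary 1.** *With $\gamma=\min\{1/2,(N^9/T)^{1/5}\}$, we have $Reg_G(T)=O(KDN^{9/5}T^{4/5})$ uniformly over $C\in[0,D]$.*

For comparison, the coefficient of $R^k_{\max}$ in [1, Theorem 4] is $(1+(e-2)D/C)\gamma$. It exceeds 17 at the experimental parameters of [1], where ours is $0.2$.

It is essential that the network does not react to the selections. Take $N=2$, $K=1$ and $\eta=\infty$. A reacting network can give gain one to the trailing node only, and to both nodes in a tie. A tie recurs only after the trailing node is selected. The agent thus gains at most $\gamma T+1$ in expectation, while some node gains at least $T/2$.

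### C. Near-Linear Learning Time for Large Rates

The factor $N^2$ in Theorem 3 counts all pairs of nodes. When $\eta\ge1$, only polylogarithmically many nodes typically compete for the lead while it is rising. The reason is that a node's noise is suppressed only when it is almost leading, and gain received there pushes the maximum score up. Few nodes can therefore avoid the noise, which spreads the others apart. Appendix D proves the resulting bound.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $K=1$, $\gamma\le1/2$, $\eta\in[1,\infty]$ and $\epsilon\in(0,1)$. Then*
$$Reg^1(T)\le\gamma R^1_{\max}+\epsilon DT\qquad\text{whenever}\qquad T\ge c\,\frac N\gamma\Big(\ln\frac N\gamma+\frac1\epsilon\Big)^{158}.$$
*For general $K$, the same holds at every position if Step 2 uses $q=w$, so that a repeated seed is allowed and gains zero. In that case $Reg_G(T)\le\gamma\,OPT+\epsilon KDT$.*

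The exponent 158 has not been optimized. The theorem identifies the order of growth in $N$ and gives no useful estimate at practical sizes.

## VI. Performance on a Synthetic Network

We now evaluate intermediate learning rates analytically. In this range, polynomially many nodes can be held close enough to the lead that their scores carry almost no noise.

Our network keeps such a reserve and releases one group at a time. A released group falls behind and is then briefly made influential. Exploration picks one of its members, whose oversized update puts it in the lead just as the group becomes useless. When the reserve has begun to catch up, the next group takes over. The schedule is fixed in advance and is analyzed in Appendix E.

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $\delta\in(0,1/10)$. Let $K=1$ and $3\ln N\le\eta h\le N^{\delta/4}$. For all large $N$, there is a deterministic sequence of $T\ge N^{3/2-3\delta}$ directed graphs on $N$ nodes, with all influence probabilities equal to one and largest single-seed spread $D$, such that*
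$$OPT=(1-o(1))DT,\qquad R^1_{RSB}=o(DT)\qquad(N\to\infty).$$
*In particular, $Reg_G(T)\ge(1-1/e-o(1))DT$.*

Since $\eta h=D/C$ and $\delta$ is arbitrary, this gives the second row of Table I. The third row is Theorem 4 with $\epsilon=\gamma$. The fourth follows from Theorem 3 by requiring $\Gamma\le\gamma T$.

## VII. Conclusion

The condition on $C$ is unnecessary for the long-run guarantee of RSB, but it affects how long the algorithm takes to learn. A logarithmic violation can cost a polynomial factor in the network size, whereas a very large violation costs only logarithmic factors.

Three questions remain open. The worst learning time over all oversized rates lies between $N^{3/2-o(1)}$ and $O(N^9)$. We do not know whether the exponent $4/5$ is optimal. We have also not proved Theorem 4 for several seeds drawn without replacement.

## Appendix A: Proof of Theorem 1

Fix $j$ with $g_t(j)>0$ and use the notation of Definition 2. Selecting $j$ raises $\Phi$ by $\int_0^yP_j(s)\,ds$, and $P_j'=\eta\sum_{i\ne j}P_iP_j\ge0$.

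Put $\theta=q/(1-\gamma)$. By (1), $\theta\ge\max\{q,P_j(0)\}$. Any growth of $P_j$ beyond $\theta$ occurs while $P_j\ge q$, so
$$P_j(s)\le\theta+\int_0^sP_j'(v)\mathbf 1\{P_j(v)\ge q\}\,dv.$$
Integrating over $s\in[0,y]$ and multiplying by $q$ gives
$$q\int_0^yP_j(s)\,ds\le\frac{q\,g_t(j)}{1-\gamma}+\sum_{i:\,i\ne j}o_t(i,j).$$
Summing over $j$ proves the main inequality. Also $\sum_{i:\,i\ne j} o_t(i,j)\le qy\int_0^yP_j'\le1$, which gives the bound $N$. ∎

## Appendix B: Proof of Theorem 2

Condition on $\mathcal F_t$ and number the stages of the block $1,\dots,m$. Run an independent copy of the position from the same scores, with the same gains and available nodes. Primes refer to the copy.

Let $U_s=X_s(j)-X_s(i)$ and $Z_s=U_s-U'_s$. By (1), an increment of $U$ has the deterministic conditional mean $g_s(j)-g_s(i)$ and conditional second moment at most $2h$. Hence $Z$ is a martingale with $Z_0=0$ and $\mathbb EZ_m^2\le4hm$. The numbers $d_s=\mathbb E(Z_s)_+-\mathbb E(Z_{s-1})_+$ are nonnegative, and
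$$\sum_sd_s=\tfrac12\mathbb E|Z_m|\le\sqrt{hm}. \tag{2}$$

Fix a stage $s$ with $g_s(j)>0$. Abbreviate $U=U_{s-1}$, $q=q_s(j)$ and $y=g_s(j)/q$. For $z\in\mathbb R$ and $\rho>0$, define
$$b(z)=q\,(U+y-z)_+\mathbf 1\{U\le z\},\qquad \xi=b(z)\min\{\rho,1-q\}.$$
We claim that
$$\mathbb E\xi\le\sqrt{2\rho d_s}. \tag{3}$$

On $\{U>U'\}$, the conditional expected increment of $Z_+$ is nonnegative by Jensen's inequality. On $\{U\le U'\}$, the value of $Z_+$ before the stage is zero. With probability $q(1-q')$ the first run selects $j$ and the copy does not, and then $Z_s\ge U+y-U'$. Therefore
$$d_s\ge\mathbb E\big[\mathbf 1\{U\le U'\le z\}\,b(z)\,(1-q')\big].$$
We have $b(z)\ge\xi/\rho$. Since $b'(z)\le\mathbf 1\{U'\le z\}$, we also have $(1-q')\mathbf 1\{U'\le z\}\ge\xi'$. By symmetry and independence,
$$d_s\ge\frac1\rho\,\mathbb E\big[\mathbf 1\{U\le U'\}\xi\xi'\big]\ge\frac{(\mathbb E\xi)^2}{2\rho}.$$
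This proves (3).

In Definition 2, substitute $z=U+v$, so that $P_j/P_i=e^{\eta z}$. Then
$$P_iP_j\le\frac{P_iP_j}{(P_i+P_j)^2}=\frac1{4\cosh^2(\eta z/2)}=:\rho(z).$$
When $P_j\ge q$, we also have $P_iP_j\le1-q$. Applying (3) at each $z$ gives
$$\mathbb E\,o_s(i,j)\le\eta\int_{\mathbb R}\mathbb E\big[b(z)\min\{\rho(z),1-q\}\big]dz\le\sqrt{2d_s}\int_{\mathbb R}\frac{\eta\,dz}{2\cosh(\eta z/2)}=\pi\sqrt{2d_s}.$$
By Cauchy–Schwarz and (2), the sum over $s$ is at most $\pi\sqrt2\,h^{1/4}m^{3/4}$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 1

For a fixed gain table, $\Phi(X_0)=\eta^{-1}\ln N$, and $\mathbb E\Phi(X_T)\ge\sum_tg_t(j)$ for every $j$. Theorems 1 and 2 give
$$\sum_t\mathbb E\langle q_t,g_t\rangle\ge(1-\gamma)\Big(\sum_tg_t(j)-\Gamma\Big).$$
Averaging over the conditioning and maximizing over $j$ yields $R^k_{RSB}\ge(1-\gamma)R^k_{\max}-D\Gamma$.

The rest is the usual greedy recursion [1], [4], [5]. Let $\Delta_k=OPT-\sum_t\mathbb Ef_t(S_t^{(1:k)})$. The set $S_t^{(1:k-1)}$ is independent of $f_t$. Averaging over the nodes of an optimal set, monotonicity and submodularity give $R^k_{\max}\ge\Delta_{k-1}/K$. Thus
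$$\Delta_k\le\Big(1-\frac{1-\gamma}K\Big)\Delta_{k-1}+D\Gamma,$$
and $\Delta_K\le e^{-(1-\gamma)}OPT+KD\Gamma$. This proves the theorem.

Since $e^{\gamma-1}-e^{-1}\le\gamma$, we obtain $Reg_G(T)\le\gamma\,OPT+KD\Gamma$. Also $OPT\le KDT$, which proves the corollary when $T\le32N^9$. Otherwise $\gamma=(N^9/T)^{1/5}$. As $C\le D$ gives $1/\eta\le h$, both $\gamma T$ and $\Gamma$ are $O(N^{9/5}T^{4/5})$. ∎

## Appendix D: Proof of Theorem 4

We use two published inequalities.

*Freedman's inequality* [14]. Let $M$ be a martingale with $M_0=0$, increments at most $a$ in absolute value, and cumulative conditional variance $\langle M\rangle$. Then
$$\Pr\big(\exists t:\ |M_t|\ge x,\ \langle M\rangle_t\le v\big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big). \tag{4}$$

*Anti-concentration of maxima.* Let $S\in\mathbb R^d$, $d\ge3$, be a sum of $n\ge4$ independent centered vectors whose entries are at most $h$ in absolute value. Suppose every $S_j$ has variance at least $\sigma^2$. For every $x\in\mathbb R^d$ and every interval $I$,
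$$\Pr\Big(\max_j(x_j+S_j)\in I\Big)=O\bigg(\frac{|I|\sqrt{\ln d}}\sigma+\Big(\frac{h^2\ln^7(dn)}{\sigma^2}\Big)^{1/6}\bigg). \tag{5}$$
This combines the central limit theorem for rectangles [15, Proposition 2.1] with Nazarov's inequality [15, Lemma A.1], after each coordinate is scaled to unit variance.

**Parameters.** Fix the gain table. Here $q_t=(1-\gamma)p_t+1/h$ and $h\ge2N\ge4$. Let $Q\ge\ln h$ be an integer exceeding a large absolute constant, and put
$$\nu=Q^9,\qquad m=\lceil h\rceil Q^{76},\qquad W=Q^{81}m.$$
Then $Q^5/2\le hW/m^2\le Q^5$. We show that for $T\ge QW$,
$$\mathbb E\Phi(X_T)\le\frac1{1-\gamma}\sum_t\mathbb E\langle q_t,g_t\rangle+O(T/Q). \tag{6}$$
Taking $Q$ to be a large constant multiple of $\ln h+1/\epsilon$ and arguing as in Appendix C then proves the theorem.

Write $\Phi_t=\Phi(X_t)$ and $Y_t=\max_jX_t(j)$. Both are nondecreasing, and $Y_t\le\Phi_t\le Y_t+Q$ because $\eta\ge1$.

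Call an event *rare* if its probability is $O(Ne^{-Q^2/5})$. This remains $O(1/Q)$ after multiplication by any fixed power of $hQ$.

Suppose a node's total gain in a fixed interval is at most $G$, where $G\ge m$. By (4), its score grows there by more than $2G$ with probability at most $2e^{-3G/(8h)}$, conditionally on the past. The union of these events over all nodes is rare. Scores grow by at most $h$ per stage. Hence, for $m\le G\le W$, the conditional expected growth of $Y$ or $\Phi$ over at most $G$ stages is at most $3G$.

**Blocks.** Divide the stages after $W$ into blocks $(t,t+m]$. The initial value $\Phi_0$, the first $W$ stages and a final incomplete block contribute $O(W)=O(T/Q)$ to (6). For each complete block, define its *contenders*
$$J=\{j:\ X_t(j)\ge Y_t-3m\}.$$
The block is *slow* if $\Phi_t-\Phi_{t-W}<4W/Q$. Otherwise it is *sparse* if $|J|\le40\nu$, and *crowded* if $|J|>40\nu$. Its type is determined by $\mathcal F_t$.

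**Slow blocks.** Group the blocks into at most $T/W$ batches of at most $W/m$ consecutive blocks. If the last slow block of a batch starts at $t$, the earlier ones lie in $(t-W,t]$. Together they raise $\Phi$ by less than $4W/Q$. The largest growth in any one block of the batch has expectation at most $3m$. Slow blocks therefore contribute $O(T/Q)$.

**Sparse blocks.** By Theorem 2, pairs inside $J$ have total conditional expected overtaking cost at most
$$5(40\nu)^2h^{1/4}m^{3/4}=O(m/Q).$$
Except on a rare event, every node outside $J$ stays below $Y_t-m$ throughout the block. A pair involving such a node then has $P_i(v)P_j(v)\le e^{-\eta(m-h)}$ for $0\le v\le h$. Its cost per stage is at most $h\eta e^{-\eta(m-h)}\le he^{-(m-h)}$. On the rare event, the total cost per stage is at most $N$.

By Theorem 1, the conditional expected growth of $\Phi$ in a sparse block is thus at most the agent's conditional expected gain divided by $1-\gamma$, plus $O(m/Q)$.

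**Crowded blocks.** Each has conditional expected growth at most $3m$. It remains to show that a given block is crowded with probability $O(1/Q)$. We work in the preceding window $(t-W,t]$.

*Step 1: contenders have large gain.* Let $H$ be the deterministic set of nodes whose gain in the window is at least $W/Q$. In a crowded block, every contender's score has grown in the window by at least $4W/Q-Q-3m>2W/Q$. So, except on a rare event, a crowded block has $J\subseteq H$.

*Step 2: most scores are close to independent sums.* Generate the selections using independent coins $E_s$, with $\Pr(E_s=j)=1/h$ for each node $j$ and $\Pr(E_s=0)=1-\gamma$. The agent selects $E_s$ if it is nonzero and draws from $p_s$ otherwise. Define
$$F_j=X_{t-W}(j)+h\sum_{s=t-W+1}^{t}g_s(j)\mathbf 1\{E_s=j\}.$$
Then $X_t(j)-F_j$ is a sum of martingale differences bounded by $h$. Since $E_s=j$ forces the selection of $j$, the conditional variance in stage $s$ is
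$$g_s(j)^2\big(h-1/q_s(j)\big)\le g_s(j)\min\{h,\ h^2p_s(j)\}.$$

Call $j$ *near the lead* in stage $s$ if $X_{s-1}(j)\ge Y_{s-1}-3Q$. Let $V_j$ be its total gain over such stages of the window. In the other stages, $h^2p_s(j)\le h^2e^{-3Q}\le e^{-Q}$. The cumulative conditional variance is therefore at most $hV_j+We^{-Q}\le h(V_j+1)$.

Selecting a node near the lead raises $Y$ by at least $g_s(j)/q_s(j)-3Q$. Hence
$$\mathbb E[Y_s-Y_{s-1}\mid\mathcal F_{s-1}]\ge\sum_{j\text{ near the lead}}g_s(j)-3Q.$$
Summing over the window gives $\mathbb E\sum_jV_j\le3W+3QW\le6QW$.

Call $j$ *exceptional* if $V_j>m^2/(hQ^2)$. The expected number of exceptional nodes is at most $6Q^8$. With probability at least $1-6/Q$, there are at most $\nu$ of them. By (4) with $x=m$ and $v=2m^2/Q^2$, all other nodes satisfy $|X_t(j)-F_j|\le m$, except on a rare event.

*Step 3: maxima over disjoint sets are seldom close.* We claim that for fixed, disjoint, nonempty $A,A'\subseteq H$,
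$$\Pr\Big(\big|\max_AF-\max_{A'}F\big|\le5m\Big)=O(1/Q). \tag{7}$$
Condition on $\mathcal F_{t-W}$, on the set of stages with $E_s\in A'$, and on the coins in those stages. This fixes $\max_{A'}F$. The remaining coins are independent, and each equals a given $j\in A$ with probability $1/(h-|A'|)\in[1/h,1/2]$.

Each stage is a remaining stage independently with probability at least $1/2$. By the Chernoff bound, except on a rare event, every $j\in A$ has gain at least $W/(4Q)$ in the remaining stages. By Cauchy–Schwarz, the conditional variance of $F_j$ is then at least
$$\frac h2\cdot\frac{(W/4Q)^2}W\ge\frac{Q^3m^2}{64}.$$
Apply (5) with $|I|=10m$ and $n=W$, repeating coordinates if $|A|<3$. Since $\ln(dn)=O(Q)$, both terms are $O(1/Q)$. This proves (7).

*Step 4: a crowded block makes them close.* Let $\mathcal G$ be the event that the block is crowded, $J\subseteq H$, at most $\nu$ nodes are exceptional, and all others satisfy $|X_t(j)-F_j|\le m$. Independently of the run and of each other, place the nodes of $H$ in $A$ with probability $1/(4\nu)$, in $A'$ with the same probability, and otherwise in neither.

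Fix a run in $\mathcal G$. With probability at least $1-\frac12-2e^{-10}>\frac13$, neither set contains an exceptional node and both meet $J$. The maxima of $F$ over the two sets then differ by at most $5m$. By (7), $\Pr(\mathcal G)=O(1/Q)$. Steps 1 and 2 now show that the block is crowded with probability $O(1/Q)$, which completes the proof of (6). ∎

## Appendix E: Proof of Theorem 5

Implied constants may depend on $\gamma$ and $\delta$. Put
$$B=\eta h,\quad u=\lceil N^\delta\rceil,\quad n=\lfloor\sqrt N/u^2\rfloor,\quad \tau=\lceil1/\eta\rceil,\quad\kappa=\eta\tau\in[1,2],$$
$$L=\big\lfloor(B-\tfrac12\ln N)/\kappa\big\rfloor,\qquad\beta=B-\kappa L,\qquad D=u\lfloor N/(2u)\rfloor.$$
Then $e^\beta=\Theta(\sqrt N)$ and $1\le L=o(n)$.

**The network.** The *reserve* consists of a node $a^*$ and disjoint groups $A_1,\dots,A_n$ of $u$ nodes each. The other nodes are passive and have no outgoing edges. We give a reserve node gain $1/D$, $1/u$ or $1$ by linking it to $0$, $D/u-1$ or $D-1$ passive nodes, respectively. Every gain not specified below is $1/D$.

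1. In a *warm-up* of $\lceil u\ln N/\eta\rceil$ stages, all reserve nodes have gain $1/u$.
2. There follow *phases* $i=1,\dots,n+L$ of $\tau$ stages each. In phase $i$, the node $a^*$ and all groups $A_j$ with $j\ge i$ have gain one.
3. For each $j\le n$, an *exposure* of $\lceil\tau/\ln N\rceil$ stages is inserted after phase $j+L$. In it, only $A_j$ has gain one.

Thus $T=(1+o(1))n\tau\ge N^{3/2-3\delta}$, and $a^*$ earns $(1-o(1))DT$.

**Nominal levels.** Write $x_t=\eta X_t$, and call $\eta\sum_{s\le t}g_s(a)$ the *nominal level* of $a$. Exposures and gains of $1/D$ add only $o(1)$ to any nominal level. Put $c_i=\ln N+\kappa i$. Up to $o(1)$, at the end of phase $i$ the nominal level is $c_i$ for $a^*$, $c_{\min(i,j)}$ for the nodes of $A_j$, and zero for passive nodes.

A node is *waiting* if its exposure is in progress and it has not yet been selected in that exposure. It *fires* if it is selected while waiting. Let $M_t(a)$ be the sum of $x_s(a)-x_{s-1}(a)-\eta g_s(a)$ over the stages $s\le t$ in which $a$ is not waiting. This is a martingale. Up to $o(1)$, the value $x_t(a)$ equals the nominal level plus $M_t(a)$, plus the firing increment if $a$ has fired.

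**The martingales stay small.** Stop the process the first time some $|M_t(a)|$ exceeds one. Consider a state before this time, and let $c$ be the current nominal level of $a^*$.

A waiting node has $x(a)\le c-\kappa L+2$, while $x(a^*)\ge c-1$. Its exponential weight is therefore
$$p(a)\le e^{3+\beta-B}=O(N^{-5/2}).$$
So every firing increment equals $\eta/q(a)=B-o(1)$. It follows that a fired node of $A_j$ has $x(a)$ within 2 of $c_j+B=c_{j+L}+\beta$.

These levels increase by $\kappa\ge1$ from one group to the next, so the corresponding weights form a geometric series. After the warm-up, $e^c\ge N$, and hence
$$\sum_ae^{x(a)}=O\big(N+nue^c+ue^{c+\beta}\big)=O\big(u\sqrt N\,e^c\big).$$
Every non-waiting node with gain one has $x(a)\ge c-2$, and thus $q(a)=\Omega(1/(u\sqrt N))$.

The conditional variance of an increment of $M(a)$ is at most the jump size $\eta g/q$ times the drift $\eta g$. The three kinds of non-waiting stages contribute as follows.

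| Gain | Jump size | Total drift | Total variance |
|---|---|---|---|
| $1/D$ | at most $B/D$ | $o(1)$ | $o(B/D)$ |
| $1/u$ | at most $B/u$ | $O(\ln N)$ | $O(B\ln N/u)$ |
| $1$ | $O(Bu/\sqrt N)$ | $O(n)$ | $O(B/u)$ |

We have $B\le u^{1/4}$ and $u^2\le\sqrt N$. For large $N$, each stopped martingale therefore has both its increments and its cumulative conditional variance bounded by $u^{-1/2}$. By (4), the process is stopped with probability at most $2Ne^{-3\sqrt u/8}=o(1)$.

**The agent follows the fired nodes.** In each stage of an exposure, the exposed group is selected with conditional probability at least $u/h$. The probability that some exposure fires no node is thus at most $n\exp(-u/(B\ln N))=o(1)$.

Consider any stage of a phase $i\ge L+2$. With probability $1-o(1)$, the process has not stopped before this stage and the preceding exposure fired a node. That node has
$$x(a)\ge c_{i-1}+\beta-2\ge c+\beta-5.$$
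The at most $nu+1$ nodes with gain one all have $x\le c+2$. Their total selection probability is at most
$$(nu+1)\big(e^{7-\beta}+1/h\big)=O(1/u).$$
All other nodes have gain $1/D$. The agent's expected gain is therefore $o(1)$, uniformly over these stages. The warm-up, the exposures and the first $L+1$ phases contain $o(T)$ stages in total. Hence $R^1_{RSB}=o(DT)$. ∎
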